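\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{dTILT: Straggler Tolerant Distributed SGD with the\\ Optimal Byzantine Resilience Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An aggregation rule is certified $(\alpha,f)$-Byzantine resilient only while the true gradient is longer than some threshold. With noise variance $\sigma^2$ in each of $d$ coordinates, the threshold of \textit{dSTAR} grows as $\sigma\sqrt d$, and so do those of the best known robust mean estimators. We show that one private validation gradient lowers it to $\sigma d^{1/4}$ when the noise is nearly isotropic. Our rule, \textit{dTILT}, reads the first $k$ responses, any $f<k$ of which may be Byzantine. For $d\ge k^2$ it matches the second moment of an average of $k-f$ honest gradients up to a constant factor, and its threshold has order
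\[
\sigma\Big(\frac{f^2d}{k(k-f)}\Big)^{1/4}.
\]
Once $k-f$ exceeds a constant, this is optimal in $d$, $k$ and $f$ among all rules with such a second moment. We also prove that $\sqrt d$ is unavoidable if the validation gradient is absent or visible to the attacker. The upper bound extends to every noise covariance and needs no bound on the gradient norms.
\end{abstract}

\section{Introduction}
In distributed SGD, a server minimizes a loss $F:\R^d\to\R$ with the help of $n$ workers. It broadcasts the parameters $\theta$, receives stochastic gradients, combines them into a vector $A$, and moves to $\theta-\eta A$. The workers are useful because averaging reduces noise. If one gradient has total variance $d\sigma^2$, then the mean of $h$ of them has second moment $\|\nabla F\|^2+d\sigma^2/h$.

Two kinds of failure threaten this gain. Stragglers delay each iteration, so the server would like to stop after $k$ responses \cite{backup}. Byzantine workers send arbitrary vectors, and all $f$ of them can be among the first to answer. Yan, Chaudhari and Kleinrock \cite{dstar} address both with \textit{dSTAR}, which tests each response against a validation gradient $g_v$ computed at the server and averages the first $k$ that pass. Their main theorem assumes $n>2f$, squared gradient norms at most $V$, and $\|g_v\|^2\ge V'>0$. It asserts $(\alpha,f)$-Byzantine resilience with $\sin\alpha=\Gamma_0/\|\nabla F\|$ whenever $\|\nabla F\|$ exceeds the threshold
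\begin{equation}\label{eq:dstar}
\Gamma_0=\sqrt{\frac{2(n-f)}{k}\,d\sigma^2}\,\Big(\frac V{V'}\Big)^{1/4}.
\end{equation}
Since $\Gamma_0>\sigma\sqrt d$, this guarantee covers only gradients that are longer than the noise of a single worker. In that range the server could manage without workers. The angle alone is also too weak a target, because the rule $A=g_v$ has $\alpha=0$. We therefore ask how short $\nabla F$ can be if a rule is to be resilient \emph{and} keep the variance reduction of averaging.

We answer this question up to constant factors in high dimension. The usual analysis bounds the length of the bias $\E A-\nabla F$, but resilience concerns only the component of that bias against $\nabla F$. To create such a component, the attacker must spread the responses out along $\nabla F$. Multiplying $g_v$ by the empirical covariance of the responses then produces a correction along $\nabla F$. For a small spread the damage is linear in the spread and the correction is quadratic, so the attacker's net gain is bounded. This is the idea behind our rule, \textit{dTILT}.

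\section{Related work}
We use the criterion of Blanchard et al.\ \cite{krum} for a gradient aggregation rule (GAR).

\begin{definition}[$(\alpha,f)$-Byzantine resilience]\label{def:res}
Let the honest gradients be independent copies of $G$, with $\E G=\nabla F$, and let $0\le\alpha<\pi/2$. A GAR with output $A$ is $(\alpha,f)$-Byzantine resilient if the following hold for all choices of $f$ Byzantine vectors, which may depend on the honest workers' gradients:
(i) $\ip{\E A}{\nabla F}\ge(1-\sin\alpha)\|\nabla F\|^2>0$;
(ii) for $r=2,3,4$, the moment $\E\|A\|^r$ is at most a linear combination of products of moments of $\|G\|$ of total order $r$.
\end{definition}

Among GARs with no trusted data, Krum \cite{krum} and nearest neighbor mixing \cite{nnm} have error bounds in terms of the total variance. Spectral methods \cite{filter,zjs,smea,caf,css} replace it with the top eigenvalue of the empirical honest covariance. This removes the dimension when there are more workers than parameters. With $k\ll d$, however, that eigenvalue is still at least of order $d\sigma^2/k$.

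Zeno, Zeno++, FLTrust and ByGARS \cite{zeno,zenopp,fltrust,bygars} score the responses with trusted data. Combining trusted and untrusted samples is the semi-verified model of Charikar, Steinhardt and Valiant \cite{csv}. The closest work to ours is by Liu et al.\ \cite{liu}. Building on \cite{sift}, they use a private validation gradient on a subspace chosen from the responses, and they tolerate a Byzantine majority. With $h=k-f$ and equal batch sizes, their Theorem~1 gives mean squared error of order $\sigma^2(k/h)(1+d/h)$, so the resulting threshold again grows as $\sqrt d$. Worker momentum \cite{history,ruan} reduces noise across iterations when the faulty set stays fixed. Definition~\ref{def:res} concerns a single iteration.

Several of our tools come from this literature. The filter and its analysis follow \cite{filter,zjs}, with the best iterate retained as in \cite{caf}. Projecting a trusted vector on a data-dependent subspace appears in \cite{liu}. Our correction is a smoothed form of the extremal reweighting in $\chi^2$-robust optimization \cite{duchi}. The exponent $1/4$ is familiar from Gaussian mean testing; see \cite{testing} for the robust version of that problem. Our attacks share with \cite{little,empire} the aim of cancelling the gradient while hiding in the noise. To our knowledge, the $d^{1/4}$ resilience threshold and its matching lower bound are new.

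\section{Contributions}
Table~\ref{tab:compare} compares the known thresholds with ours. For $d\ge k^2$, the gain over the best of them is a factor of order $d^{1/4}/\sqrt k$. We prove three results.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item A fastest-$k$ GAR has threshold $O\big(\sqrt\lambda+(f^2\lambda d\sigma^2/(kh))^{1/4}\big)$ for every $f<k$, where $\lambda$ bounds the noise variance in each direction (Theorem~\ref{thm:main}).
\item This threshold is optimal for nearly isotropic noise and $d\ge k^2$, and a private validation gradient is necessary to go below $\sqrt d$ (Theorem~\ref{thm:lower}).
\item The resulting SGD has an error floor set by the new threshold. It approaches that floor linearly under the Polyak--{\L}ojasiewicz condition (Theorem~\ref{thm:conv}).
\end{enumerate}

\begin{table}[ht]
\centering
\caption{Thresholds up to constants, for light-tailed isotropic noise, $d\ge k^2$ and $1\le f\le k/4$. Rows three to five are obtained from the published error bounds. For \textit{dSTAR}, $k$ counts accepted responses.}
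\label{tab:compare}
\medskip
\begin{tabular}{lcc}
\toprule
\textbf{Method}&\textbf{Uses $g_v$}&\textbf{Threshold divided by $\sigma$}\\
\midrule
Krum \cite{krum}&no&$\sqrt{(k+f^2)d}$\\
\textit{dSTAR} \cite{dstar}&yes&$\sqrt{nd/k}\,(V/V')^{1/4}$\\
Nearest neighbor mixing \cite{nnm}&no&$\sqrt{fd/k}$\\
Semi-verified filtering \cite{liu}&yes&$\sqrt{d/k}$\\
Spectral rules \cite{smea,caf}&no&$\sqrt{fd}/k$\\
\textbf{\textit{dTILT}}&yes&$\sqrt{f/k}\;d^{1/4}$ (optimal)\\
\bottomrule
\end{tabular}
\end{table}

\section{Assumptions}
Throughout, $1\le f<k\le n$ and $h=k-f$. For a matrix, $\|\cdot\|$ is the operator norm. The Byzantine set has at most $f$ members and is chosen before the gradients of an iteration are drawn.

\begin{enumerate}[leftmargin=*,label=\textbf{A\arabic*},itemsep=0pt]
\item \textbf{(Finite variance)} The honest gradients and $g_v$ are independent copies of $G$. Its mean is $\nabla F$, and its covariance $\Sigma$ satisfies $\tr\Sigma=d\sigma^2>0$ and $\|\Sigma\|\le\lambda$. The server knows $f$, $\sigma$ and $\lambda$.
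\item \textbf{(Uninformative delays)} The order in which honest workers respond is independent of their gradients.
\item \textbf{(Private validation)} The Byzantine workers know the GAR, the law of $G$ and every honest worker's gradient, and they choose their messages and response times freely. The vector $g_v$ is independent of all the workers' gradients, messages and response times.
\end{enumerate}

A1 and A2 are the sampling model of \cite{dstar}. The parameter $\lambda$ adds no restriction, since $\lambda=d\sigma^2$ is always valid. For isotropic noise we can take $\lambda=\sigma^2$. A3 is assumed in \cite{liu}. It is not stated in \cite{dstar}, although the validation set there stays on the server. Remark~\ref{rem:leak} and Theorem~\ref{thm:lower}(b) describe what happens without it.

\section{Algorithm}
Let $x_1,\dots,x_k$ be the first $k$ responses. The server never waits for more. When $n>2f$, any $k$ with $f<k\le n-f$ guarantees progress even if the Byzantine workers stay silent. The rule has two branches, and Appendix~\ref{app:alg} gives the training loop.

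\paragraph{Filter and tilt, for $f\le k/8$.}
For a probability vector $w$, write
\[
z_w=\sum_iw_ix_i,\qquad M_w=\sum_iw_i(x_i-z_w)(x_i-z_w)^\top.
\]
Start from $\omega=(1,\dots,1)$ and repeat the following while $\sum_i\omega_i\ge k/2$. Record $w=\omega/\sum_i\omega_i$, and stop if $M_w=0$. Otherwise take a top unit eigenvector $u$ of $M_w$, set $t_i=\ip u{x_i-z_w}^2$, and update
\[
\omega_i\leftarrow\omega_i\Big(1-\frac{t_i}{\max_{j:\,\omega_j>0}t_j}\Big).
\]
Let $w$ be the recorded vector with the smallest $\|M_w\|$, and put $z=z_w$ and $M=M_w$. The output is $z$ if $M=0$, and otherwise
\begin{equation}\label{eq:tilt}
A=z+\frac{2Mg_v}{\sqrt{g_v^\top Mg_v+k\lambda\|M\|}}.
\end{equation}
Since $Mg_v=\sum_iw_i\ip{x_i-z}{g_v}x_i$, this shifts weight toward the responses that agree with $g_v$.

\paragraph{Project and extend, for $f>k/8$.}
Let $P$ be the orthogonal projection on the span of $x_1,\dots,x_k$, and let $R=\sqrt{d\sigma^2/h}$. With the convention $0/\|0\|=0$, the output is
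\begin{equation}\label{eq:proj}
A=Pg_v+R\,\frac{Pg_v}{\|Pg_v\|}.
\end{equation}

\subsection{Time complexity}
Both branches can work with the Gram matrix of $x_1,\dots,x_k,g_v$, which costs $O(k^2d)$. Each filter update sets another weight to zero, so at most $k$ eigenproblems of size $k$ are solved. Counting each as $O(k^3)$ gives a total of $O(k^2d+k^4)$. For $d\ge k^2$ this is the cost of Krum on $k$ vectors.

\subsection{Byzantine resilience analysis}
Define $\Gamma=\Gamma_1+\Gamma_2$, where
\begin{equation}\label{eq:gamma}
\Gamma_1=57\sqrt\lambda,\qquad \Gamma_2=11\Big(\frac{f^2\,\lambda\,d\sigma^2}{k(k-f)}\Big)^{1/4}.
\end{equation}
The next two lemmas handle the two conditions of Definition~\ref{def:res}. Both hold for every value of $\nabla F$.

\begin{lemma}[Proof in Appendix~\ref{app:res}]\label{lem:angle}
Under A1--A3, the output of \textit{dTILT} satisfies
\[
\ip{\E A}{\nabla F}\ge\|\nabla F\|^2-\Gamma_1\|\nabla F\|-\Gamma_2^2.
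\]
\end{lemma}

\begin{lemma}[Proof in Appendix~\ref{app:res}]\label{lem:moment}
Under A1--A3, we have $\E\|A\|^r\le23^r\,\E\|G\|^r$ for every $r\ge2$. Moreover, for an absolute constant $C\ge2$,
\begin{equation}\label{eq:second}
\E\|A\|^2\le C\Big(\|\nabla F\|^2+\frac{d\sigma^2}{k-f}+k\lambda\Big).
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:main}
Let $1\le f<k\le n$ and assume A1--A3. If $\|\nabla F\|>\Gamma$, then \textit{dTILT} is $(\alpha,f)$-Byzantine resilient with
\[
\sin\alpha=\frac{57\sqrt\lambda+11\big(f^2\lambda d\sigma^2/(k(k-f))\big)^{1/4}}{\|\nabla F\|}.
\]
If $d\sigma^2\ge k^2\lambda$, its second moment is at most $2C$ times that of the mean of $k-f$ honest gradients.
\end{theorem}

\begin{proof}
We have $\Gamma_2^2\le\Gamma_2\|\nabla F\|$, so Lemma~\ref{lem:angle} gives condition (i). Lemma~\ref{lem:moment} gives condition (ii). If $d\sigma^2\ge k^2\lambda$, then $k\lambda\le d\sigma^2/h$ in \eqref{eq:second}.
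\end{proof}

\begin{remark}
The large constants come from running the filter under a bare variance assumption. The analysis of \eqref{eq:proj} is valid for every $f<k$. It gives $C=2$ and the threshold $\sqrt{2\lambda/h}+(k\lambda d\sigma^2/h)^{1/4}$. For isotropic noise with $k=n=25$, $f=8$ and $d=10^7$, this is below $63\sigma$, while \eqref{eq:dstar} exceeds $3600\sigma$. The tilt supplies the optimal dependence on small $f/k$.
\end{remark}

\begin{remark}\label{rem:leak}
Without A3, \textit{dTILT} is still resilient with threshold $11\sigma\sqrt d$, as shown in Appendix~\ref{app:res}. This is at most a constant multiple of \eqref{eq:dstar}, and it has no dependence on $n/k$ or $V/V'$. We compare with \eqref{eq:dstar} as stated. Its proof in \cite{dstar} bounds the squared norm of an average of $k$ deviations by $k^{-2}$ times the sum of their squared norms, which fails for aligned deviations. Nothing here relies on that proof.
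\end{remark}

\subsection{Optimality analysis}
For the lower bounds, a GAR is any possibly randomized function of $g_v$ and the first $k$ responses, including their senders and order. It may depend on $d,\sigma,k,f$. Taking $k=n$ covers rules that decide adaptively how long to wait.

Consider all laws of $G$ with $\tr\Sigma=d\sigma^2$ and $\|\Sigma\|\le2\sigma^2$. We say that a GAR has \emph{budget} $K$ and \emph{threshold} $\Gamma_*$ if, for every such law and every attack allowed by A1--A3,
\begin{align}
\E\|A\|^2&\le K\big(\|\nabla F\|^2+d\sigma^2/h\big),\label{eq:budget}\\
\ip{\E A}{\nabla F}&\ge\tfrac12\|\nabla F\|^2\quad\text{whenever }\|\nabla F\|\ge\Gamma_*.\label{eq:threshold}
\end{align}
Any fixed angle $\alpha<\pi/2$ reduces to \eqref{eq:threshold} by rescaling $A$ and changing $K$.

\begin{theorem}[Proof in Appendix~\ref{app:lower}]\label{thm:lower}
For every $K\ge1$ there are $c>0$ and $h_0$ with the following property. Let $1\le f<k$, $h\ge h_0$ and $d\ge k^2$, and let a GAR have budget $K$ and threshold $\Gamma_*$.
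\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item We have $\Gamma_*\ge c\,\sigma\big(f^2d/(kh)\big)^{1/4}$.
\item If \eqref{eq:budget} and \eqref{eq:threshold} also hold against attackers who see $g_v$, then $\Gamma_*\ge c\,\sigma\big(fd/(kh)\big)^{1/2}$.
\item If the GAR ignores $g_v$, the bound in (b) holds even when \eqref{eq:budget} is weakened to $\E\|A\|^2\le K\,\E\|G\|^2$.
\end{enumerate}
\end{theorem}

With $\lambda=2\sigma^2$ and $d\ge k^2$, \textit{dTILT} has budget $3C$ and threshold $2\Gamma$. Also $f^2d\ge kh$, so $\Gamma_1=O(\Gamma_2)$. Part (a) therefore matches Theorem~\ref{thm:main} up to an absolute constant for every Byzantine fraction $f/k$.

\subsection{Convergence analysis}
\begin{theorem}[Proof in Appendix~\ref{app:conv}]\label{thm:conv}
Let $F$ have an $L$-Lipschitz gradient and finite infimum $F^*$. Suppose that A1--A3 hold at every iteration conditionally on the past. The Byzantine set may change between iterations. Take $0<\eta\le1/(2CL)$ and put $\Phi=2\Gamma^2+CL\eta\,(d\sigma^2/h+k\lambda)$. Then
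\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\theta^t)\|^2\le\frac{2(F(\theta^0)-F^*)}{\eta T}+\Phi.
\]
If also $\|\nabla F\|^2\ge2\kappa(F-F^*)$ everywhere, with $0<\kappa\le L$, then
\[
\E F(\theta^T)-F^*\le(1-\eta\kappa)^T\big(F(\theta^0)-F^*\big)+\frac{\Phi}{2\kappa}.
\]
\end{theorem}

\section{Discussion and conclusion}
One private gradient, as noisy as that of any worker, changes the optimal resilience threshold from order $\sqrt d$ to order $d^{1/4}$. The server obtains this gain from the first $k$ responses, even when most of them are Byzantine.

The gain requires noise spread over many directions. When the effective dimension $d\sigma^2/\lambda$ is below $k^2$, we claim no improvement over spectral rules. \textit{dTILT} needs the two noise parameters, and its $O(k^2d)$ cost can exceed the $O(nd)$ cost of \textit{dSTAR}. Theorem~\ref{thm:conv} needs a fresh validation gradient at each step. The lower bounds concern one iteration and do not restrict methods that learn the faulty set over time. We have not optimized the constants or run experiments.

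\appendix
\section{Appendix}
We write $\mu=\nabla F$, $g=g_v$, $\xi=g-\mu$ and $\varepsilon=f/k$.

\subsection{Byzantine resilience analysis}\label{app:res}
Let $S\subseteq[k]$ index the first $h$ honest responses, and let $y_i=x_i-\mu$. By A1 and A2, the vectors $y_i$ for $i\in S$ are independent and centered, with covariance $\Sigma$. The other $f$ responses are treated as arbitrary. By A3 we may take an expectation over $\xi$ with all the responses fixed, and we denote it by $\E_v$.

We use one elementary fact repeatedly. Let real numbers $c_i$ have mean $\bar c$ and variance $v$ under a probability vector $w$, and let $\bar c_U$ be their conditional mean on a set $U$ with $w(U)>0$. The covariance of $c$ with the indicator of $U$ is $w(U)(\bar c_U-\bar c)$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:cond}
w(U)\,(\bar c_U-\bar c)^2\le(1-w(U))\,v.
\end{equation}

For $f\le k/8$, define
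\[
\Lambda=\min_{U\subseteq S,\ |U|\ge3k/4}\ \frac1k\Big\|\sum_{i\in U}y_iy_i^\top\Big\|.
\]
The next two lemmas are versions of known facts; compare \cite{zjs,caf} and \cite[Proposition~1.1]{csv}. We prove them in the form we need.

\begin{lemma}\label{lem:filter}
The filter returns $w_i\le2/k$ for all $i$, $\|M\|\le8\Lambda$ and $\|z-\mu\|\le5\sqrt\Lambda$.
\end{lemma}

\begin{proof}
Every recorded vector has $w_i\le2/k$. Let $U$ attain $\Lambda$, and let $p$ and $q$ be the total weight removed so far from $U$ and from its complement. Suppose that $p\le q$, as holds initially. Since $q\le k/4$, the remaining weight is at least $k/2$. The current $w$ is therefore recorded, and
\[
1-w(U)\le\frac{k/4-q}{k-2q}\le\frac14.
\]
Apply \eqref{eq:cond} to $c_i=\ip u{y_i}$. If $\|M_w\|>8\Lambda$, then
\[
\sum_{i\in U}w_it_i=\sum_{i\in U}w_i(c_i-\bar c_U)^2+w(U)(\bar c_U-\bar c)^2
\le2\Lambda+\frac{\|M_w\|}4<\frac{\|M_w\|}2=\frac12\sum_iw_it_i.
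\]
The update then removes less weight from $U$ than from its complement, so $p\le q$ persists. The loop terminates, and hence some recorded vector has $\|M_w\|\le8\Lambda$.

For the returned vector, $w_i\le2/k$ gives $w(U)\ge1/2$. Take any unit vector $u$ and put $c_i=\ip u{y_i}$. Then $|\bar c-\bar c_U|\le\sqrt{8\Lambda}$ by \eqref{eq:cond}, and $\bar c_U^2\le(4/k)\sum_{i\in U}c_i^2\le4\Lambda$ by Jensen's inequality. Thus $|\ip u{z-\mu}|\le5\sqrt\Lambda$.
\end{proof}

\begin{lemma}\label{lem:subset}
We have $\E\Lambda\le68\pi\,(\lambda+d\sigma^2/k)$.
\end{lemma}

\begin{proof}
Let $Y$ have columns $y_i$ for $i\in S$, and put
\[
N=\|Y\|_{\infty\to2}=\sup_{\|u\|\le1}\sum_{i\in S}|\ip u{y_i}|.
\]
The Pietsch factorization theorem (see \cite{tropp}) gives $Y=Y'D$, where $D$ is nonnegative and diagonal, $\tr D^2=1$, and $\|Y'\|\le\sqrt{\pi/2}\,N$. Fewer than $k/8$ indices have $D_{ii}^2>8/k$. Deleting them from $S$ leaves at least $3k/4$ columns, which form a matrix of squared norm at most $4\pi N^2/k$. Hence $\Lambda\le4\pi N^2/k^2$.

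Each summand in $N$ has mean at most $\sqrt\lambda$. Symmetrization and contraction \cite[Lemma~6.3 and Theorem~4.12]{lt} each cost a factor of $2$. With independent random signs $\epsilon_i$, they give
\[
\bigg(\E\sup_{\|u\|\le1}\Big|\sum_{i\in S}\big(|\ip u{y_i}|-\E|\ip u{y_i}|\big)\Big|^2\bigg)^{1/2}
\le4\bigg(\E\Big\|\sum_{i\in S}\epsilon_iy_i\Big\|^2\bigg)^{1/2}=4\sqrt{hd\sigma^2}.
\]
Therefore $\E\Lambda\le4\pi\big(\sqrt\lambda+4\sqrt{d\sigma^2/k}\big)^2\le68\pi(\lambda+d\sigma^2/k)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:angle} for $f\le k/8$]
We first bound the effect of filtering on the honest responses. Let $z_S=\sum_{i\in S}w_ix_i/w(S)$. Since $w(S)\ge1-2\varepsilon\ge3/4$, Jensen's inequality gives
\[
\ip{z_S-\mu}\mu^2\le\frac8{3k}\sum_{i\in S}\ip{y_i}\mu^2.
\]
This holds however $w$ depends on the data, so
\begin{equation}\label{eq:selection}
\E\ip{z_S}\mu\ge\|\mu\|^2-2\sqrt\lambda\,\|\mu\|.
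\end{equation}

Next we bound the effect of the other responses. Let $\rho=(\mu^\top M\mu)^{1/2}$ be the standard deviation of the numbers $\ip{x_i}\mu$ under $w$. By \eqref{eq:cond},
\begin{equation}\label{eq:damage}
\ip z\mu\ge\ip{z_S}\mu-\sqrt{8\varepsilon/3}\;\rho.
\end{equation}

We now show that the tilt recovers most of this loss. Suppose that $M\ne0$, and put
\[
\nu^2=k\lambda\|M\|,\qquad \varphi=(g^\top Mg+\nu^2)^{-1/2},\qquad Q=(\rho^2+2\nu^2)^{1/2}.
\]
Then $\ip{A-z}\mu=2\varphi\rho^2+2\varphi\ip{M\mu}\xi$. The rank of $M$ is at most $k$, so
\[
\E_v[g^\top Mg]=\rho^2+\tr(M\Sigma)\le\rho^2+\nu^2.
\]
Jensen's inequality gives $\E_v\varphi\ge1/Q$. Since $\xi$ is centered and $|2\varphi-1/\nu|\le1/\nu$,
\[
\big|\E_v[2\varphi\ip{M\mu}\xi]\big|
=\big|\E_v[(2\varphi-1/\nu)\ip{M\mu}\xi]\big|
\le\frac{\sqrt{\lambda\|M\|}\,\rho}\nu=\frac\rho{\sqrt k}\le\sqrt\varepsilon\,\rho.
\]
Combining this with \eqref{eq:damage} and $\sqrt{8/3}+1\le\sqrt7$, we obtain
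\begin{equation}\label{eq:net}
\E_v\ip A\mu\ge\ip{z_S}\mu-\delta,\qquad \delta=\sqrt{7\varepsilon}\,\rho-\frac{2\rho^2}Q.
\end{equation}
If $\delta>0$, then $\rho<Q/2$ because $7\varepsilon<1$, and so $Q^2<8\nu^2/3$. Completing the square then gives $\delta\le7\varepsilon Q/8\le2\varepsilon\nu$. In all cases, therefore,
\begin{equation}\label{eq:delta}
\delta\le\min\Big\{2\varepsilon\sqrt{k\lambda\|M\|},\ \sqrt{7\varepsilon\|M\|}\,\|\mu\|\Big\}.
\end{equation}
If $M=0$, then $A=z=z_S$, and we take $\delta=0$.

Lemmas~\ref{lem:filter} and~\ref{lem:subset} give $\E\|M\|\le1710(\lambda+d\sigma^2/k)$. When $d\sigma^2\ge k\lambda$, the first bound in \eqref{eq:delta} yields $\E\delta\le117\varepsilon\sqrt{\lambda d\sigma^2}\le\Gamma_2^2$. Otherwise the second yields $\E\delta\le55\sqrt\lambda\,\|\mu\|$. In both cases \eqref{eq:selection} and \eqref{eq:net} complete the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:angle} for $f>k/8$]
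Let $p=\|P\mu\|$. We have $\ip{Pg/\|Pg\|}\mu\ge\|Pg\|-\|P\xi\|$. Also $\E_v\|Pg\|\ge p$ and $\E_v\|P\xi\|^2\le k\lambda$. Hence
\begin{equation}\label{eq:projgain}
\E_v\ip A\mu\ge p^2+Rp-R\sqrt{k\lambda}.
\end{equation}
Put $e=h^{-1}\sum_{i\in S}y_i$ and $m=\ip{\mu+e}\mu$. Then $\E\|e\|^2=R^2$, $\E m=\|\mu\|^2$ and $\Var m\le\lambda\|\mu\|^2/h$. The honest mean $\mu+e$ lies in the range of $P$, so
\[
m=\ip{\mu+e}{P\mu}\le p^2+p\|e\|.
\]
Let $\psi(m)$ be the nonnegative root of $\psi^2+R\psi=\max(m,0)$. This function is $(1/R)$-Lipschitz. We claim that
\begin{equation}\label{eq:tangent}
p^2+Rp\ge m-\psi(m)\,(\|e\|-R).
\end{equation}
The preceding display gives \eqref{eq:tangent} with $p$ in place of $\psi(m)$, which suffices when $(p-\psi(m))(\|e\|-R)\le0$. If $p>\psi(m)$ and $\|e\|>R$, the left side is at least $m$ and the right side is at most $m$. The case $p<\psi(m)$ and $\|e\|<R$ cannot occur, since it would give $m\le p^2+Rp<m$. This proves the claim.

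Since $\E\|e\|\le R$ and $\E(\|e\|-R)^2\le2R^2$, Cauchy--Schwarz gives
\[
\E\big[\psi(m)(\|e\|-R)\big]\le\E\big[\big(\psi(m)-\psi(\E m)\big)(\|e\|-R)\big]\le\sqrt{2\lambda/h}\,\|\mu\|.
\]
Together with \eqref{eq:projgain} and \eqref{eq:tangent}, this shows that for every $f<k$ the rule \eqref{eq:proj} satisfies
\[
\ip{\E A}\mu\ge\|\mu\|^2-\sqrt{2\lambda/h}\,\|\mu\|-\sqrt{k\lambda d\sigma^2/h}.
\]
For $f>k/8$ we have $\sqrt{k/h}\le8f/\sqrt{kh}$, so the last term is at most $\Gamma_2^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment} and Remark~\ref{rem:leak}]
In the first branch, $\|Mg\|^2\le\|M\|\,g^\top Mg$ gives $\|A-z\|\le2\sqrt{\|M\|}$. By Lemma~\ref{lem:filter},
\begin{equation}\label{eq:det}
\|A-\mu\|\le11\sqrt\Lambda,
\end{equation}
and Lemma~\ref{lem:subset} gives \eqref{eq:second}. Also $\Lambda\le h^{-1}\sum_{i\in S}\|y_i\|^2$, so $\E\Lambda^{r/2}\le\E\|G-\mu\|^r\le2^r\E\|G\|^r$ for $r\ge2$. Minkowski's inequality gives $\E\|A\|^r\le23^r\E\|G\|^r$.

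In the second branch, $\|A\|\le\|Pg\|+R$. Hence $\E\|A\|^2\le2(\|\mu\|^2+k\lambda+R^2)$. Since $R^2\le\E\|G\|^2$, we also have $\E\|A\|^r\le2^r\E\|G\|^r$.

Neither \eqref{eq:det} nor the two bounds in terms of $\E\|G\|^r$ use A3. In the second branch we always have $\|A-\mu\|\le\|e\|+\|\xi\|+R$, because $\|\mu-P\mu\|\le\|e\|$. Thus $\|\E A-\mu\|\le11\sigma\sqrt d$ in both branches without A3, which proves the remark.
\end{proof}

\subsection{Optimality analysis}\label{app:lower}
Scale so that $\sigma=1$, and let workers $1,\dots,k$ respond first, in that order. We draw the law of $G$ and the attack at random. If $\hat\mu$ is the conditional mean of $\mu$ given information that includes the server's view, then
\begin{equation}\label{eq:bayes}
\E\ip A\mu=\E\ip A{\hat\mu}\le\big(\E\|A\|^2\big)^{1/2}\big(\E\|\hat\mu\|^2\big)^{1/2}.
\end{equation}
It therefore suffices to make $\hat\mu$ short. A Gaussian construction proves (b), (c), and (a) for $f<256Kh$. A second construction proves the rest of (a).

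\paragraph{The Gaussian construction.}
If $f>h$, let $f-h$ fixed Byzantine workers send zero. This leaves an instance with $2h$ responses and $h$ faults, and it reduces $f/k$ by a factor of at most $2$. We may thus assume $f\le h$, so that $k\le2h$, provided that our bounds depend on $f$ and $k$ only through $f/k$ and $h$.

Split $[k]$ into $f$ nearly equal blocks $B_1,\dots,B_f$. Their sizes lie between $2$ and $\ell=2k/f$. Independently in each block, choose one uniformly random Byzantine worker $J_j\in B_j$. Define $a\in\R^k$ by $a_i=1$ for honest $i$ and $a_{J_j}=1-|B_j|$. Then
\[
\ip a\one=0,\qquad \E a=0,\qquad \|a\|^2=\sum_j|B_j|(|B_j|-1)\le k\ell-1.
\]
Fix $0<s\le1/(k\ell)$, and let $X$ be the matrix with columns $x_1,\dots,x_k$. Given $J$, let the $d$ rows of $(\mu,X)$ be independent centered Gaussian vectors. For one row $(\mu',x')$, prescribe
\begin{equation}\label{eq:cov}
\Var\mu'=s,\qquad \Cov(x')=I+s\one\one^\top,\qquad \Cov(x',\mu')=sa.
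\end{equation}
Since $(I+s\one\one^\top)a=a$, the Schur complement is $v=s-s^2\|a\|^2\in[0,s]$. So \eqref{eq:cov} is a valid covariance, and $v$ does not depend on $J$.

By \eqref{eq:cov}, the honest differences $x_i-\mu$ are independent standard Gaussian vectors, independent of $\mu$. For fixed $\mu$ and $J$ we thus have $G=N(\mu,I)$ and a valid attack: the Byzantine workers sample their messages from the conditional law given $\mu$ and the honest responses. Two further properties follow from \eqref{eq:cov}:
\begin{equation}\label{eq:posterior}
X\text{ is independent of }J,\qquad \mu\mid X,J\sim N(sXa,vI).
\end{equation}

\paragraph{What a small threshold would imply.}
Put $\gamma=1/(140\sqrt K)$. We will use $s=1/(k\ell)$ or $s=\gamma/(\ell\sqrt d)$. Since $d\ge k^2$, both lie between $\gamma/(2d)$ and $1/(k\ell)$.

Suppose that $\Gamma_*^2\le sd/2$. We have $\mu\sim N(0,sI)$, so a Chernoff bound shows that the event $\|\mu\|^2<sd/2$ has probability at most $e^{-d/16}$. By \eqref{eq:threshold}, its complement contributes at least $sd/4$ to $\E\ip A\mu$. On the event itself, even the weaker budget in (c) gives $|\ip{\E[A\mid\mu]}\mu|\le d\sqrt{Ks}$. Since $d\ge h_0^2$, for large enough $h_0$ we get
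\begin{equation}\label{eq:must}
\E\ip A\mu\ge sd\Big(\frac14-\sqrt{2Kd/\gamma}\;e^{-d/16}\Big)\ge\frac{sd}5.
\end{equation}
We contradict \eqref{eq:must} in each case. We take $h_0>200K$, and note that \eqref{eq:budget} gives $\E\|A\|^2\le2Kd/h$.

\paragraph{Proof of (c).}
Take $s=1/(k\ell)$. By \eqref{eq:posterior}, $\E[\mu\mid X]=sX\,\E a=0$. A GAR that ignores $g$ therefore has $\E\ip A\mu=0$. Hence $\Gamma_*^2>sd/2\ge(f/k)\,d/(8h)$.

\paragraph{Proof of (b).}
Keep $s=1/(k\ell)$. Use \eqref{eq:cov} for the $k+1$ columns of $Z=(X,g)$, with $(a,1)$ in place of $a$. This covariance is valid because $s(\|a\|^2+1)\le1$. Given $\mu$ and $J$, the honest responses and $g$ are still independent with law $N(\mu,I)$. The attacker now conditions on $g$ as well.

The matrix $Z$ is independent of $J$, and the mean of $(a,1)$ is the last basis vector $e_{k+1}$. Therefore
\[
\hat\mu=\E[\mu\mid Z]=sZ(I+s\one\one^\top)^{-1}e_{k+1},\qquad \E\|\hat\mu\|^2\le s^2d.
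\]
By \eqref{eq:bayes}, $\E\ip A\mu\le sd\sqrt{2K/h}<sd/10$. Again $\Gamma_*^2>sd/2$.

\paragraph{Proof of (a) for $f<256Kh$.}
Take $s=\gamma/(\ell\sqrt d)$ in the original construction, and let $g=\mu+\xi$ with $\xi$ an independent standard Gaussian vector. By \eqref{eq:posterior}, the law of $g$ given $X,J$ is $N(sXa,(1+v)I)$, and
\begin{equation}\label{eq:muhat}
\hat\mu=\E[\mu\mid X,g]=\frac{vg+sX\bar a}{1+v},\qquad \bar a=\E[a\mid X,g].
\end{equation}
Since $v\le s$ and $\E\|g\|^2=(1+s)d$, the term $vg/(1+v)$ has second moment at most $s^2d$.

To bound $\bar a$, fix a block $B_j$ and reveal the Byzantine workers in all other blocks. By Jensen's inequality, this can only increase the second moment of the conditional mean of $a$ on $B_j$. Let $Q_i$ be the law of $g$ given $X$, the revealed workers and $J_j=i$. Let $\bar Q$ be the average of these laws over $i\in B_j$. The conditional mean of $a_i$ is then $1-dQ_i/d\bar Q$, and its second moment is
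\[
\chi^2(Q_i\,\|\,\bar Q)\le\frac1{|B_j|}\sum_{i'\in B_j}\chi^2(Q_i\,\|\,Q_{i'})
\le\frac1{|B_j|}\sum_{i'\in B_j}\Big(e^{s^2\ell^2\|x_i-x_{i'}\|^2}-1\Big).
\]
The first step is convexity. The second is the formula for the $\chi^2$ divergence between Gaussians with equal covariance, whose means here differ by $s|B_j|(x_i-x_{i'})$. The right side therefore bounds $\E[\bar a_i^2\mid X]$.

Let $X_0$ be the restriction of $X$ to $\one^\perp$. Since $\bar a\perp\one$, we have $\|X\bar a\|\le\|X_0\|\,\|\bar a\|$. In any orthonormal basis of $\one^\perp$, the matrix $X_0$ is a $d\times(k-1)$ standard Gaussian matrix. Thus $\E\|X_0\|\le\sqrt d+\sqrt k$ \cite{ds}, and $\Var\|X_0\|\le1$ by the Gaussian Poincar\'e inequality. Hence $\E\|X_0\|^2\le5d$.

For $i\ne i'$, choose the basis so that the first column of $X_0$ is $y=(x_i-x_{i'})/\sqrt2$. The exponent above equals $t\|y\|^2/2$, where $t=4\gamma^2/d$. Multiplying the Gaussian density by $e^{t\|y\|^2/2}$ multiplies its mass by $(1-t)^{-d/2}$ and stretches that column by $(1-t)^{-1/2}$. It follows that
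\[
\E\Big[\|X_0\|^2\big(e^{t\|y\|^2/2}-1\big)\Big]\le5d\big((1-t)^{-d/2-1}-1\big)\le5d\cdot2dt=40\gamma^2d,
\]
where we used $d\ge2$ and $dt\le1/2$. Summing over $i$ gives $\E\|X\bar a\|^2\le40\gamma^2kd$. Now \eqref{eq:bayes}, \eqref{eq:muhat} and $k\le2h$ yield
\[
\E\ip A\mu\le\sqrt{2Kd/h}\cdot s\sqrt d\,\big(1+7\gamma\sqrt k\big)\le sd\big(\sqrt{2K/h}+14\gamma\sqrt K\big)<\frac{sd}5.
\]
Hence $\Gamma_*^2>sd/2=(\gamma/4)(f/k)\sqrt d$. Undoing the initial reduction loses a factor of at most $2$. Finally, $f<256Kh$ implies $f/k\ge(257K)^{-1/2}f/\sqrt{kh}$, which gives (a).

\paragraph{Proof of (a) for $f\ge256Kh$.}
Here we hide the honest responses among decoys that have the same inner product with $g$ but are orthogonal to $\mu$. Let $b$ be the smallest power of two with $b\ge64Kh$, and put
\[
q=\Big\lfloor\frac f{2b}\Big\rfloor\ge\max\Big\{1,\frac f{512Kh}\Big\},\qquad m=\sqrt{dq/2}.
\]
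Since $d\ge k^2$ and $q\le f/(2b)$, we have $mh\le d$ and $m\sqrt{h+2b}\le d/2$.

Form $q$ disjoint groups of $2b$ Byzantine workers. For each group, take the $2b-1$ nonconstant rows of the Sylvester--Hadamard matrix of order $2b$, padded with zeros to length $f$. These $q(2b-1)\le f$ rows are orthogonal, and each has $b$ entries $+1$ and $b$ entries $-1$. Repeat them equally often to obtain an $N\times f$ matrix $H$ with $d/2\le N\le d-f-1$. This is possible because $d\ge4f+2$. Then
\[
\|H\|^2=\frac{2bN}{q(2b-1)}\le\frac{2d}q.
\]

Take orthonormal vectors $e_0,e_1,\dots,e_N$ in $\R^d$, and let
\[
\mu=\sqrt m\,e_0,\qquad G=\mu+\epsilon\sqrt d\,e_\iota,
\]
where the sign $\epsilon$ and the index $\iota\in[N]$ are uniform and independent. The covariance of $G$ has trace $d$ and norm $d/N\le2$.

Let $(\epsilon_j,\iota_j)$ be the draws of the $h$ honest responders. If two of their indices coincide, the attacker sends zeros. Otherwise it forms $H'$ from $H$ by overwriting row $\iota_j$ with $\epsilon_j\one^\top$ for each $j$. Then
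\[
\frac{m^2}dH'^\top H'\preceq\frac{2m^2}qI+\frac{m^2h}d\one\one^\top\preceq dI+m\one\one^\top.
\]
The Byzantine messages have no $e_0$ component, and their coordinates along $e_1,\dots,e_N$ are the columns of $(m/\sqrt d)H'$. At least $f$ coordinates remain. By the last display, these can be chosen to make the Gram matrix of the Byzantine messages exactly $dI+m\one\one^\top$. The overwritten rows make every inner product between an honest and a Byzantine message equal to $m$. So the Gram matrix of all $k$ responses is $dI+m\one\one^\top$.

Finally, relabel the $k$ workers uniformly at random and apply a Haar-random orthogonal map to all vectors, including $\mu$ and $g$. Each fixed choice of labels and map gives an admissible law and an attack that satisfies A3.

Let $\mathcal D$ be the event that the honest responses and $g$ use distinct indices. Its complement has probability at most $h(h+1)/(2N)\le2h^2/d$. On $\mathcal D$, the inner product $\ip{x_i}g$ equals $m$ on a set $U$ consisting of the honest set $S$ and $b$ Byzantine workers. It equals $-m$ for $b$ other workers and $0$ for the rest. The Gram matrix $W$ of $Z=(x_1,\dots,x_k,g)$ therefore satisfies
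\[
W\succeq\big(d-m\sqrt{h+2b}\big)I\succeq\frac d2I.
\]

Given $\mathcal D$ and $W$, the random labels make $S$ a uniform $h$-subset of $U$. The random orthogonal map has two effects. First, the law of $Z$ depends on the unrotated vectors only through $W$, so $Z$ reveals nothing more about $S$. Second, the component of $\mu$ orthogonal to the columns of $Z$ has conditional mean zero, because composing the map with the reflection that fixes the span of the unrotated columns preserves Haar measure. Since $Z^\top\mu=m(\one_S,1)$, we conclude that
\[
\E[\mu\mid Z,\mathcal D]=ZW^{-1}\zeta,\qquad \zeta=m\Big(\frac h{h+b}\one_U,\,1\Big).
\]
This vector has squared norm $\zeta^\top W^{-1}\zeta\le(2m^2/d)(h^2/b+1)$.

Let $\hat\mu$ be the conditional mean of $\mu$ given $Z$ and the indicator of $\mathcal D$. Off $\mathcal D$ we use $\|\hat\mu\|^2\le m$. Since $m\le d/h$, the budget gives $\E\|A\|^2\le2Kd/h$, and \eqref{eq:bayes} yields
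\[
\big(\E\ip A\mu\big)^2\le4Km^2\Big(\frac hb+\frac1h+\frac hm\Big)\le\frac3{16}m^2.
\]
The last step uses $b\ge64Kh$, $h\ge64K$ and $m\ge k/\sqrt2\ge64Kh$. Since $\|\mu\|^2=m$ always, the inequality in \eqref{eq:threshold} fails for some instance with this gradient norm. Therefore
\[
\Gamma_*^2>m\ge\frac1{32\sqrt K}\sqrt{\frac{df}h}\ge\frac1{32\sqrt K}\cdot\frac{f\sqrt d}{\sqrt{kh}}.
\]
This completes the proof of Theorem~\ref{thm:lower}. \qed

\subsection{Convergence analysis}\label{app:conv}
Condition on the past and put $\mu=\nabla F(\theta^t)$. Since $\Gamma_1\|\mu\|\le\|\mu\|^2/4+\Gamma_1^2$, Lemma~\ref{lem:angle} gives $\ip{\E A}\mu\ge\frac34\|\mu\|^2-\Gamma^2$. Smoothness, \eqref{eq:second} and $CL\eta\le1/2$ now give
\[
\E F(\theta^{t+1})\le F(\theta^t)-\eta\ip{\E A}\mu+\frac{L\eta^2}2\E\|A\|^2
\le F(\theta^t)-\frac\eta2\|\mu\|^2+\frac\eta2\Phi.
\]
Taking full expectations and summing over $t$ proves the first claim of Theorem~\ref{thm:conv}. Under the additional hypothesis, the same inequality gives
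\[
\E F(\theta^{t+1})-F^*\le(1-\eta\kappa)\big(\E F(\theta^t)-F^*\big)+\frac\eta2\Phi.
\]
Iterating proves the second claim. \qed

\subsection{Full algorithm}\label{app:alg}
The inputs are $\theta^0,\eta,T,k,f,\sigma,\lambda$. For $t=0,\dots,T-1$, the server does the following.
\begin{enumerate}[itemsep=0pt]
\item Send $\theta^t$ to the workers, and compute $g_v$ at $\theta^t$ on a fresh private batch.
\item Store the responses of the first $k$ distinct workers to answer for iteration $t$.
\item If $f\le k/8$, run the filter and compute $A$ by \eqref{eq:tilt}. Otherwise compute $A$ by \eqref{eq:proj}.
\item Set $\theta^{t+1}=\theta^t-\eta A$.
\end{enumerate}

\end{document}
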